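\documentclass[12pt,journal,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bx}{\bs{x}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bw}{\bs{w}}
\newcommand{\bv}{\bs{v}}
\newcommand{\bd}{\bs{d}}
\newcommand{\bD}{\bs{D}}
\newcommand{\bP}{\bs{P}}
\newcommand{\bQ}{\bs{Q}}
\newcommand{\ba}{\bs{a}}
\newcommand{\bb}{\bs{b}}
\newcommand{\bp}{\bs{p}}
\newcommand{\bq}{\bs{q}}
\newcommand{\bh}{\bs{h}}
\newcommand{\bt}{\bs{\theta}}
\newcommand{\bL}{\bs{\Lambda}}
\newcommand{\bz}{\bs{0}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{The Rate Region of Gaussian Multiple Descriptions with Leave-One-Out and Central Receivers under Mean-Squared Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
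\maketitle

\begin{abstract}
A memoryless Gaussian source is encoded into $L$ descriptions, of which at most one is lost. The complete rate region of this problem is determined for every $L\geq 2$, with unequal rates and with a separate mean-squared error constraint for each of the $L+1$ loss patterns. The source may be a scalar or a vector. Covariance distortion constraints are also covered, provided that they can be diagonalized simultaneously with the source covariance. The region is achieved by Gaussian quantization with a common layer, followed by binning, and no time sharing is needed. For $L\geq 3$ the receivers do not form a tree, and the closest earlier result is the optimal sum rate under equal side distortions. The converse first summarizes the redundancy of an arbitrary code by one number. This reduces the problem to an extremal inequality involving a chain and a laminar family of sets of lost descriptions, which is proved with partially ordered auxiliary Gaussian noises.
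\end{abstract}

\begin{IEEEkeywords}
Multiple description coding, rate region, binning, extremal inequality.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{n} multiple description coding, a source is represented by $L$ messages, and the quality of its reconstruction depends on which of the messages arrive. The basic question is which rates suffice for given quality requirements. For two descriptions of a Gaussian source under mean-squared error, Ozarow \cite{Ozarow} answered it by showing that the scheme of El Gamal and Cover \cite{EGC} is optimal. Later schemes added a common layer \cite{ZB}, \cite{VKG} and random binning \cite{PPR1}, \cite{PPR2}. For $L\geq 3$, matching converses are available only for special families of receivers.

The most studied family consists of the individual receivers and the central receiver. Wang and Viswanath \cite{WV07} found its sum rate for vector sources, and Chen \cite{Chen} found its rate region for scalar sources. Zhang, Kleijn and {\O}stergaard \cite{ZKO} bounded the vector rate region by ordering the auxiliary noises in Ozarow's argument according to the weights of the rates. Conclusive results were later obtained for hierarchical constraints \cite{SCWL}, and Xu, Chen and Wang \cite{XCW} found the sum rate for all tree-structured constraints. In each of these problems, the sets of descriptions held by any two receivers are nested or disjoint.

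When losses are rare, the relevant receivers are different. The most likely events are that nothing is lost and that exactly one description is lost. The same requirement arises in a storage system that must survive the failure of one disk. We call a receiver that misses exactly one description a \emph{leave-one-out} receiver. For $L=2$ this is again Ozarow's problem. For $L\geq 3$ any two leave-one-out receivers overlap, and no description has to be useful by itself, so quantization interacts with erasure coding.

Much less is known about overlapping receivers. The closest work is that of Wang and Viswanath \cite{WV09}, which gives the optimal sum rate when all receivers with $k$ descriptions share one distortion constraint and the central receiver has another. For general symmetric constraints, an approximation of the rate region is given in \cite{TMD} and a lower bound on the sum rate in \cite{SSC}. For unequal distortions, Mohajer, Tian and Diggavi \cite{MTD} approximated the three-description region within $1.3$ bits, and some particular cross-sections were determined in \cite{VAR}. To our knowledge, the exact rate region for leave-one-out and central receivers was not known for any $L\geq 3$, even for a scalar source with equal side distortions.

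This paper determines that region for all $L$, all rates and all mean-squared error constraints, for scalar and vector Gaussian sources. The main obstacle is that binning brings in a decoding condition for every receiver and every subset of its descriptions. We show that these conditions can be expressed through one redundancy parameter. The Lagrange multipliers of the resulting problem can then be placed on a chain and on a laminar family of sets of \emph{lost} descriptions. The second contribution is an extremal inequality for such multipliers, in which the chain and the laminar family may cross each other. Its proof starts from the weight-ordered noises of \cite{ZKO}; chains and trees of auxiliary variables are also used in \cite{TMD} and \cite{XCW}.

The following notation is used. We write $[k]=\{1,\ldots,k\}$, $[0]=\emptyset$, $S^c=[L]\setminus S$ and $R(S)=\sum_{l\in S}R_l$. A family of sets is \emph{laminar} if any two members are nested or disjoint. Vectors and matrices are in boldface. Inequalities, products and quotients of vectors are taken componentwise, with $1/\infty=0$, and $\langle\cdot,\cdot\rangle$ is the inner product. The principal submatrix of $\bP$ indexed by $S$ is $\bP_S$, and $|\bP_S|$ is its determinant, equal to one for $S=\emptyset$. The error covariance of the conditional mean of $\bx$ given $C$ is $\Cov[\bx|C]$. Logarithms are natural.

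\section{Problem Formulation and Main Results}

We first define the problem and describe a coding scheme. We then state that the scheme is optimal, and present the extremal inequality on which the converse rests.

\subsection{Problem Formulation}

The source $\bx^n=(\bx[1],\ldots,\bx[n])$ consists of i.i.d. $\mathcal N(\bz,\bs K_x)$ vectors of dimension $N$. We take $\bs K_x$ to be diagonal, with positive diagonal $\bs\sigma^2=(\sigma_1^2,\ldots,\sigma_N^2)$; general $\bs K_x$ is treated in Corollary \ref{cor:mse}. A code consists of $L\geq2$ functions $C_1,\ldots,C_L$ of $\bx^n$ with finite ranges. The rate of $C_l$ is $1/n$ times the logarithm of the size of its range.

Throughout, a set $S\subseteq[L]$ stands for the descriptions that are \emph{lost}. Let $C_{-S}=(C_l:l\notin S)$, and let $\hat\bd_S\in\mathbb R^N$ be the diagonal of
\[
\frac1n\sum_{k=1}^n\Cov\big[\bx[k]\,\big|\,C_{-S}\big].
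\]
Fix vectors $\bD_0,\ldots,\bD_L\in(0,\infty)^N$. A nonnegative rate vector $(R_1,\ldots,R_L)$ is achievable if, for every $\epsilon>0$, some code has rates at most $R_l+\epsilon$ and satisfies
\begin{equation}
\hat\bd_\emptyset\leq\bD_0+\epsilon,\qquad \hat\bd_{\{l\}}\leq\bD_l+\epsilon,\quad l\in[L].
\label{eq:dist}
\end{equation}
The rate region $\mathcal R$ is the set of achievable rate vectors. The scalar problem is the case $N=1$. Any receiver can be removed by taking $\bD_l=\bs\sigma^2$.

\subsection{Gaussian Description Scheme with Binning}

A \emph{Gaussian test channel} specifies, for each component $i\in[N]$, a number $d_i>0$, a vector $\bv_i\in\mathbb R^L$, and an $L\times L$ positive definite matrix $\bP_i$ with unit diagonal. For $S\subseteq[L]$ define $\bd_S=(d_{S,1},\ldots,d_{S,N})$, $r(S)$ and $t(S)$ by
\begin{equation}
d_{S,i}=d_i+\bv_{i,S}^{\mathsf T}\bP_{i,S}^{-1}\bv_{i,S},\qquad
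r(S)=\frac12\sum_{i}\log\frac{\sigma_i^2}{d_{S,i}},\qquad
t(S)=-\frac12\sum_{i}\log|\bP_{i,S}|.
\label{eq:rt}
\end{equation}
The test channel is \emph{admissible} if
\begin{equation}
\bd_{[L]}\leq\bs\sigma^2,\qquad \bd_\emptyset\leq\bD_0,\qquad \bd_{\{l\}}\leq\bD_l,\quad l\in[L].
\label{eq:adm}
\end{equation}

These parameters describe a source component as the sum of three independent terms: a common layer of variance $\sigma_i^2-d_{[L],i}$, a linear combination with coefficients $\bv_i$ of $L$ private variables with covariance $\bP_i^{-1}$, and an error of variance $d_i$. The distortion is $\bd_S$ when the private variables in $S$ are missing.

The vector $\bd_S$ is nondecreasing in $S$. The function $t$ is nonnegative and vanishes for $|S|\leq1$. For $\theta\in[0,\infty]$ we have
\begin{equation}
|\bQ_i(\theta)_S|=|\bP_{i,S}|\,\frac{d_{S,i}+\theta}{d_i+\theta},
\qquad\text{where}\quad \bQ_i(\theta)=\bP_i+\frac{\bv_i\bv_i^{\mathsf T}}{d_i+\theta},
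\label{eq:det}
\end{equation}
and the fraction on the left is read as one for $\theta=\infty$. The log-determinant of a principal submatrix of a positive definite matrix is submodular. Hence both $t$ and $r+t$ are supermodular.

Let $\mathcal R_G$ be the set of nonnegative rate vectors for which there exist an admissible test channel and a number $\rho\geq0$ such that
\begin{align}
R(S^c)+(|S|-1)\rho&\geq r(S)+t(S), && S\subseteq[L],\label{eq:A}\\
(|S|-1)\rho&\geq t(S), && S\subseteq[L],\ |S|\geq2.\label{eq:B}
\end{align}
For $S=\emptyset$, condition \eqref{eq:A} reads $R([L])\geq r(\emptyset)+\rho$. We therefore call $\rho$ the redundancy.

\begin{lemma}\label{lem:ach}
$\mathcal R_G\subseteq\mathcal R$. The codes can be chosen so that the error covariance matrices of their reconstructions approach the diagonal matrices with diagonals $\bd_\emptyset,\bd_{\{1\}},\ldots,\bd_{\{L\}}$.
\end{lemma}
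\begin{IEEEproof}
See Appendix \ref{app:ach}.
\end{IEEEproof}

In the scheme, \eqref{eq:A} lets the encoder find suitable codewords, and \eqref{eq:B} lets each receiver recover its codewords from their bin indices.

\subsection{The Rate Region}

Our main result is that this scheme is optimal.

\begin{theorem}\label{thm:main}
For every $L\geq2$, every $N\geq1$, and all positive vectors $\bs\sigma^2,\bD_0,\ldots,\bD_L$, the rate region under the componentwise constraints \eqref{eq:dist} is $\mathcal R=\mathcal R_G$.
\end{theorem}
\begin{IEEEproof}
See Section \ref{sec:main}.
\end{IEEEproof}

No closure or convex hull is taken in the definition of $\mathcal R_G$. The theorem also gives the region for two other forms of distortion constraint.

\begin{corollary}\label{cor:mse}
Let $\bs K_x$ be any positive definite matrix.
\begin{enumerate}
\item Suppose that the total mean-squared errors are limited to positive numbers $\bar D_0,\ldots,\bar D_L$, and let $\bs\sigma^2$ list the eigenvalues of $\bs K_x$. The rate region is given by \eqref{eq:A}--\eqref{eq:B}, where the test channel satisfies $\bd_{[L]}\leq\bs\sigma^2$, $\sum_i d_i\leq\bar D_0$ and $\sum_i d_{\{l\},i}\leq\bar D_l$.
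\item Suppose that the error covariances are limited, in the positive semidefinite order, by positive definite matrices which one congruence diagonalizes together with $\bs K_x$. The rate region is $\mathcal R_G$, evaluated at the resulting diagonals.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
For 1), rotate the source to its eigenbasis. Any sequence of codes achieving a rate vector has a subsequence along which the componentwise distortions converge. The limits are positive because the rates are bounded. Apply Theorem \ref{thm:main} to these limits. For 2), transform the source by the congruence; the matrix constraints then imply \eqref{eq:dist}. In both cases Lemma \ref{lem:ach} gives achievability.
\end{IEEEproof}

\begin{corollary}\label{cor:sum}
In the setting of Theorem \ref{thm:main}, the optimal sum rate is the minimum over admissible test channels of
\[
r(\emptyset)+\max\left\{\frac{r([L])+t([L])}{L-1},\ \max_{|S|\geq2}\frac{t(S)}{|S|-1}\right\}.
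\]
\end{corollary}
\begin{IEEEproof}
The lower bound follows from \eqref{eq:B} and from \eqref{eq:A} with $S=\emptyset$ and $S=[L]$. Conversely, let $\rho$ be the displayed maximum, and put $g(S)=r(\emptyset)-r(S)-t(S)+|S|\rho$. When $R([L])=r(\emptyset)+\rho$, condition \eqref{eq:A} becomes $R(S)\leq g(S)$. The function $g$ is submodular and nonnegative, with $g(\emptyset)=0$. Thus $S\mapsto\min_{S'\supseteq S}g(S')$ is a polymatroid rank function, of total rank $g([L])\geq r(\emptyset)+\rho$. A base of this polymatroid, scaled down if necessary, gives the required rates.
\end{IEEEproof}

\begin{remark}
For $L=3$, eliminating $\rho$ gives the following conditions, where $\{j,k,l\}=\{1,2,3\}$:
\begin{align*}
R_j+R_k&\geq r(\{l\}),\\
2R_l+R_j+R_k&\geq r(\emptyset)+r(\{j,k\})+t(\{j,k\}),\\
R_1+R_2+R_3&\geq r(\emptyset)+\max\left\{\tfrac12r([3])+\tfrac12t([3]),\ t(\{j,k\})\right\}.
\end{align*}
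The union over admissible test channels is the exact form of the region approximated in \cite{MTD}, in the case where no constraint is placed on single descriptions.
\end{remark}

\subsection{An Extremal Inequality}

For an arbitrary code, the counterparts of $r$ and $t$ are
\begin{equation}
\hat r(S)=\frac1nH(C_{-S}),\qquad
\hat t(S)=\sum_{l\in S}\hat r(\{l\})-\hat r(S)-(|S|-1)\hat r(\emptyset).
\label{eq:hat}
\end{equation}
The quantity $n\hat t(S)$ is the dual total correlation \cite{Han} of the descriptions in $S$, conditioned on the others. It vanishes for $|S|\leq1$.

Let $\alpha_0,\ldots,\alpha_L$ and $\lambda_S$, $|S|\geq2$, be nonnegative weights. Assume that $\lambda$ has laminar support, that $\lambda_{[L]}>0$, and that
\begin{equation}
\alpha_0=\sum_{k=1}^L(k-1)\alpha_k+\sum_S(|S|-1)\lambda_S.
\label{eq:balance}
\end{equation}
Define
\[
\Phi(r,t)=\sum_{k=0}^L\alpha_k\big(r([k])+t([k])\big)+\sum_S\lambda_St(S).
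\]
Call an index $l$ \emph{isolated} in component $i$ if $v_{i,l}=0$ and the off-diagonal entries in row $l$ of $\bP_i$ vanish. The next theorem shows that a test channel satisfying first-order conditions is optimal among all codes.

\begin{theorem}\label{thm:ext}
Let the weights be as above, and let $\bD_0<\bD_l$ for all $l\in[L]$. Suppose that an admissible test channel and vectors $\bL_0,\ldots,\bL_L,\bs\Omega\geq\bz$ satisfy the following conditions, where
\[
\mathcal L=2\Phi(r,t)+\langle\bL_0,\bd_\emptyset\rangle+\sum_{l=1}^L\langle\bL_l,\bd_{\{l\}}\rangle+\langle\bs\Omega,\bd_{[L]}\rangle.
\]
\begin{enumerate}
\item $\langle\bL_0,\bD_0-\bd_\emptyset\rangle=\langle\bL_l,\bD_l-\bd_{\{l\}}\rangle=\langle\bs\Omega,\bs\sigma^2-\bd_{[L]}\rangle=0$ for all $l\in[L]$.
\item The derivatives of $\mathcal L$ with respect to $d_i$, $\bv_i$ and the off-diagonal entries of $\bP_i$ vanish for all $i$.
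\item $\partial\mathcal L/\partial(v_{i,l}^2)\geq0$ whenever $l$ is isolated in component $i$.
\end{enumerate}
Then every code, of any block length, satisfies
\begin{equation}
\Phi(\hat r,\hat t)\geq\Phi(r,t)+\frac12\langle\bL_0,\bD_0-\hat\bd_\emptyset\rangle+\frac12\sum_{l=1}^L\langle\bL_l,\bD_l-\hat\bd_{\{l\}}\rangle.
\label{eq:ext}
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Section \ref{sec:ext}.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:ext}}\label{sec:ext}

We begin with two lemmas. They are used to choose a collection of auxiliary noises. We then show that these noises make Ozarow's bound tight for the test channel, and finally apply that bound to the code.

\subsection{Two Lemmas}

Let $\bd>\bz$. We call a real function $\psi$ on the box $\{\bp:\bz\leq\bp\leq1/\bd\}$ \emph{directionally convex} if
\begin{align}
\psi(\bq+\bh)-\psi(\bq)&\leq\psi(\bp+\bh)-\psi(\bp),\label{eq:dc1}\\
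\psi\big((1-s)\bq+s\bp\big)&\leq(1-s)\psi(\bq)+s\psi(\bp)\label{eq:dc2}
\end{align}
whenever $\bq\leq\bp$, $\bh\geq\bz$, $0\leq s\leq1$, and all arguments lie in the box. A \emph{noise vector} is an element $\bt$ of $[0,\infty]^N$. A family $(\Psi_S)_{S\subseteq[L]}$ of functions of $\bt$ is called \emph{regular} if
\[
\Psi_S(\bt)=\psi_S\left(\frac1{\bd_S+\bt}\right),
\]
where each $\psi_S$ is directionally convex and $\psi_S(\bz)=0$. The vectors $\bd_S$ are those of the given test channel.

For a noise vector $\bt$, let $\bs y_{\bt}^n$ be obtained by adding independent Gaussian noise of variance $\theta_i$ to component $i$ of each source sample. Components with $\theta_i=\infty$ are deleted.

\begin{lemma}\label{lem:entropy}
For every code, the family
\begin{equation}
\Psi_S(\bt)=\frac12\sum_{i:\theta_i<\infty}\log\big(2\pi e(d_{S,i}+\theta_i)\big)-\frac1nh(\bs y_{\bt}^n|C_{-S})
\label{eq:Psi}
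\end{equation}
is regular. Moreover, for $\bt\leq\bt'$,
\begin{equation}
\Psi_S(\bt)-\Psi_S(\bt')\geq\frac12\left\langle\frac1{\bd_S+\bt}-\frac1{\bd_S+\bt'},\ \bd_S-\hat\bd_S\right\rangle.
\label{eq:mono}
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:entropy}.
\end{IEEEproof}

Property \eqref{eq:dc2} with $\bp=1/\bd_S$ corresponds to the diagonal case of \cite[Lemma 3.1]{ZKO}, which was obtained from a vector form of Costa's inequality \cite{LLPS}, \cite{CHW}. Lemma \ref{lem:entropy} is also closely related to the single-crossing properties in \cite{BPPS}. We include a direct proof of the form needed here.

The second lemma writes the terms of $\Phi$ involving $t$ as a sum of second differences, and assigns a noise vector to each of them.

\begin{lemma}\label{lem:dec}
Let $\bt^{(1)}\leq\cdots\leq\bt^{(L)}$ be noise vectors. For each $m\in[L]$ there exist
\begin{itemize}
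\item a chain $\emptyset=T_{m0}\subsetneq\cdots\subsetneq T_{m\nu_m}=[m-1]$,
\item numbers $f_{m0}\geq\cdots\geq f_{m\nu_m}>0$,
\item noise vectors $\bt_{m0},\ldots,\bt_{m\nu_m}\geq\bt^{(m)}$,
\end{itemize}
with the following two properties. For a set function $u$ and $1\leq j\leq\nu_m$, write
\[
\Delta_{mj}u=u(T_{mj}\cup\{m\})-u(T_{mj})-u(T_{m,j-1}\cup\{m\})+u(T_{m,j-1}),
\]
and let $\sum_{m,j}$ run over all such pairs. If $u$ vanishes on sets of size at most one, then
\begin{equation}
\sum_{m,j}f_{mj}\Delta_{mj}u=\sum_{k=1}^L\alpha_ku([k])+\sum_S\lambda_Su(S).
\label{eq:dec1}
\end{equation}
For every regular family, with $\Delta_{mj}$ acting on the index $S$,
\begin{align}
\sum_{m,j}f_{mj}\Delta_{mj}\Psi_S(\bt_{mj})\leq{}&\sum_{m=1}^L\Big[\alpha_m\Psi_{[m]}(\bt^{(m)})-f_{m0}\Psi_{\{m\}}(\bt_{m0})\Big]\nonumber\\
&+\sum_{m=2}^Lf_{m1}\Psi_\emptyset(\bt_{m1}).
\label{eq:dec2}
\end{align}
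\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:dec}.
\end{IEEEproof}

We note two consequences. If all $\psi_S$ are linear, then the family and its negative are both regular, so \eqref{eq:dec2} holds with equality. Also, \eqref{eq:dec1} with $u(S)=\max\{|S|-1,0\}$ and \eqref{eq:balance} give
\begin{equation}
\sum_{m=2}^Lf_{m1}=\alpha_0.
\label{eq:sumf}
\end{equation}

\subsection{Choice of the Auxiliary Noises}

The following definitions are made separately in each component, whose index is suppressed. Put
\[
s_k=\sum_{k'=k}^L\frac{\alpha_{k'}}{d_{[k']}}\quad(1\leq k\leq L+1),\qquad
\omega_k=\max\{\Omega-s_{k+1},0\}\quad(0\leq k\leq L).
\]
Then $0\leq\omega_0\leq\cdots\leq\omega_L=\Omega$. Set $\theta^{(k)}=\infty$ if $s_k\leq\Omega$, and $\theta^{(k)}=0$ if $s_{k+1}>\Omega$. In the remaining case we have $0<s_k-\Omega\leq\alpha_k/d_{[k]}$, and we define $\theta^{(k)}\geq0$ by $\alpha_k/(d_{[k]}+\theta^{(k)})=s_k-\Omega$. In all three cases
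\begin{equation}
\frac{\alpha_k}{d_{[k]}}-\frac{\alpha_k}{d_{[k]}+\theta^{(k)}}=\omega_k-\omega_{k-1}.
\label{eq:omega}
\end{equation}
If $k<L$ and $\theta^{(k)}>0$, then $\theta^{(k+1)}=\infty$. The vectors $\bt^{(k)}$ are therefore nondecreasing, and we apply Lemma \ref{lem:dec} to them. Define, again in each component,
\begin{equation}
\Lambda_m'=\frac{f_{m0}}{d_{\{m\}}+\theta_{m0}}\quad(m\in[L]),\qquad
\Lambda_0'=\sum_{m=2}^Lf_{m1}\left(\frac1d-\frac1{d+\theta_{m1}}\right).
\label{eq:Lprime}
\end{equation}
Since $\theta_{mj}\geq\theta^{(m)}$,
\begin{equation}
s_m\leq\Omega\quad\Longrightarrow\quad\theta_{mj}=\infty\text{ for all }j,\ \text{ and }\ \Lambda_m'=0.
\label{eq:tail}
\end{equation}

\subsection{Consequences of the First-Order Conditions}

We continue to work in one component. The quantities just defined are now held constant. Consider the following smooth functions of $(d,\bv,\bP)$:
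\[
J_{mj}=-\Delta_{mj}\log|\bQ(\theta_{mj})_S|,\qquad g_m=d_{[m]}-d_{[m-1]}.
\]
For a Gaussian vector with covariance $\bQ(\theta_{mj})$, the number $J_{mj}$ is twice the mutual information between coordinate $m$ and the coordinates in $T_{mj}$, given those in $T_{m,j-1}$. Thus $J_{mj}$ and $g_m$ are nonnegative, and their differentials vanish wherever they do. By \eqref{eq:det},
\begin{equation}
-\Delta_{mj}\log|\bP_S|=J_{mj}+\Delta_{mj}\log(d_S+\theta_{mj}),
\label{eq:J}
\end{equation}
where the last term is zero if $\theta_{mj}=\infty$.

\begin{lemma}\label{lem:tight}
At the given test channel, in every component:
\begin{enumerate}
\item $J_{mj}=0$ for all $m,j$;
\item $\omega_k>0$ implies $d_{[k]}=\sigma^2$, for $0\leq k\leq L$;
\item $\Lambda_m'=\Lambda_m$ for $m\in[L]$, and $\Lambda_0'=\Lambda_0+\omega_0$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $\delta$ denote the derivative along any variation of $(d,\bv,\bP)$. By \eqref{eq:dec1} and \eqref{eq:J},
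\[
2\,\delta\Phi=-\sum_{k=0}^L\alpha_k\frac{\delta d_{[k]}}{d_{[k]}}+\sum_{m,j}f_{mj}\left(\delta J_{mj}+\Delta_{mj}\frac{\delta d_S}{d_S+\theta_{mj}}\right).
\]
Apply \eqref{eq:dec2}, with equality, to the linear family $\Psi_S(\bt)=\delta d_S/(d_S+\theta)$. Then use \eqref{eq:sumf}--\eqref{eq:Lprime} and sum by parts. Condition 2) of the theorem becomes
\begin{equation}
0=\sum_{m,j}f_{mj}\,\delta J_{mj}+\sum_{m=1}^L\Big[\omega_{m-1}\,\delta g_m+(\Lambda_m-\Lambda_m')\,\delta d_{\{m\}}\Big]+(\Lambda_0+\omega_0-\Lambda_0')\,\delta d.
\label{eq:stat}
\end{equation}

We show by downward induction on $m$ that
\begin{equation}
J_{mj}=0\text{ for all }j,\qquad\omega_{m-1}g_m=0,\qquad(\Lambda_m-\Lambda_m')v_m=0.
\label{eq:ind}
\end{equation}
Vary only $v_m$ and the entries $P_{mk}=P_{km}$ with $k<m$. The terms of \eqref{eq:stat} with index below $m$ do not depend on these variables. Those with index above $m$ vanish by the induction hypothesis and because $d_{\{l\}}=d+v_l^2$. Hence
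\begin{equation}
\sum_{j=1}^{\nu_m}f_{mj}\,\delta J_{mj}+\omega_{m-1}\,\delta g_m+2(\Lambda_m-\Lambda_m')v_m\,\delta v_m=0.
\label{eq:row}
\end{equation}

\textbf{Case 1 ($\omega_{m-1}=0$):} Consider the entries $P_{mk}$ with $k\in T_{mj}\setminus T_{m,j-1}$. They do not occur in $J_{mj'}$ for $j'<j$. As a function of them,
\[
J_{mj}=-\log(1-\bs c^{\mathsf T}\bs M\bs c),
\]
where $\bs M$ is a fixed positive definite matrix, and $\bs c$ is the vector of conditional covariances between coordinate $m$ and these coordinates $k$, given $T_{m,j-1}$. The vector $\bs c$ is a translate of the vector of these entries. So $J_{mj}$ is stationary in them only if $\bs c=\bz$, that is, only if $J_{mj}=0$. Applying this to \eqref{eq:row} for $j=\nu_m,\ldots,1$ in turn shows that every $J_{mj}$ vanishes, together with its differential. Varying $v_m$ then gives the last part of \eqref{eq:ind}.

\textbf{Case 2 ($\omega_{m-1}>0$):} Here $s_m<\Omega$, so \eqref{eq:tail} gives $\bQ(\theta_{mj})=\bP$ and $\Lambda_m'=0$. Multiply $v_m$ and all $P_{mk}$, $k<m$, by a common factor $z$ near one. With $f_{m,\nu_m+1}=0$, there are constants $\kappa_j\in[0,1)$ and $\kappa\geq0$ such that
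\[
\sum_{j=1}^{\nu_m}f_{mj}J_{mj}=-\sum_{j=1}^{\nu_m}(f_{mj}-f_{m,j+1})\log(1-\kappa_jz^2),\qquad
g_m=\frac{\kappa z^2}{1-\kappa_{\nu_m}z^2}.
\]
Each of these two functions, and also $\Lambda_mv_m^2z^2$, is either identically zero or has a positive derivative at $z=1$. By \eqref{eq:row} all three are zero. This completes the induction and proves part 1).

If $\omega_k>0$, then $\omega_{m-1}>0$ and hence $g_m=0$ for all $m>k$. Also $\Omega>0$, so condition 1) of the theorem gives $d_{[k]}=d_{[L]}=\sigma^2$. This proves part 2).

For part 3), \eqref{eq:ind} gives $\Lambda_m'=\Lambda_m$ unless $v_m=0$. Suppose $v_m=0$. Then row $m$ of every $\bQ(\theta)$ equals row $m$ of $\bP$. The equation $J_{kj}=0$ says that, for $\bQ=\bQ(\theta_{kj})$ and $T=T_{k,j-1}$,
\[
Q_{kl}=\bQ_{kT}\bQ_T^{-1}\bQ_{Tl},\qquad l\in T_{kj}\setminus T,
\]
with right side zero if $T=\emptyset$. For $k=m$, induction on $j$ yields $P_{ml}=0$ for all $l<m$. For $l=m$, induction on $k$ then yields $P_{km}=0$ for all $k>m$. Thus $m$ is isolated, and condition 3) of the theorem reads $\Lambda_m+\Omega-s_m\geq0$. Since $d_{\{m\}}=d\leq D_0<D_m$, we have $\Lambda_m=0$. Therefore $s_m\leq\Omega$, and \eqref{eq:tail} gives $\Lambda_m'=0=\Lambda_m$.

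Only the last term of \eqref{eq:stat} now remains. Varying $d$ gives $\Lambda_0'=\Lambda_0+\omega_0$.
\end{IEEEproof}

\subsection{Application to an Arbitrary Code}

Let $\Psi_S$ be the family \eqref{eq:Psi}. The descriptions are functions of $\bx^n$, so
\begin{equation}
\Psi_S(\bz)=\hat r(S)-r(S).
\label{eq:zero}
\end{equation}
Fix $m,j$ and let $\bs y^n=\bs y^n_{\bt_{mj}}$. We have
\[
H(C_{-S})=H(C_{-S}|\bs y^n)+h(\bs y^n)-h(\bs y^n|C_{-S}).
\]
The quantity $-\Delta_{mj}H(C_{-S}|\bs y^n)$ is a conditional mutual information and is nonnegative. As in \cite{Ozarow}, we drop it and obtain
\[
\Delta_{mj}\hat t=-\Delta_{mj}\hat r\geq\frac1n\Delta_{mj}h(\bs y^n|C_{-S})=\Delta_{mj}t-\Delta_{mj}\Psi_S(\bt_{mj}).
\]
The last equality uses \eqref{eq:J} and $J_{mj}=0$ in every component. It follows that
\begin{align*}
\Phi(\hat r,\hat t)-\Phi(r,t)
&\stackrel{(a)}{\geq}\sum_{k=0}^L\alpha_k\Psi_{[k]}(\bz)-\sum_{m,j}f_{mj}\Delta_{mj}\Psi_S(\bt_{mj})\\
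&\stackrel{(b)}{\geq}\sum_{m=1}^L\alpha_m\big[\Psi_{[m]}(\bz)-\Psi_{[m]}(\bt^{(m)})\big]+\sum_{m=1}^Lf_{m0}\Psi_{\{m\}}(\bt_{m0})\\
&\qquad+\sum_{m=2}^Lf_{m1}\big[\Psi_\emptyset(\bz)-\Psi_\emptyset(\bt_{m1})\big]\\
&\stackrel{(c)}{\geq}\frac12\sum_{m=1}^L\langle\bs\omega_m-\bs\omega_{m-1},\bd_{[m]}-\hat\bd_{[m]}\rangle+\frac12\sum_{m=1}^L\langle\bL_m,\bd_{\{m\}}-\hat\bd_{\{m\}}\rangle\\
&\qquad+\frac12\langle\bL_0+\bs\omega_0,\bd_\emptyset-\hat\bd_\emptyset\rangle.
\end{align*}
Step $(a)$ uses \eqref{eq:zero}, and \eqref{eq:dec1} with $u=\hat t-t$. Step $(b)$ uses \eqref{eq:dec2} and \eqref{eq:sumf}. Step $(c)$ uses \eqref{eq:mono}, \eqref{eq:omega}, \eqref{eq:Lprime} and part 3) of Lemma \ref{lem:tight}.

Since $\hat\bd_S\leq\bs\sigma^2$ for every $S$, part 2) of Lemma \ref{lem:tight} shows that the contributions of $\bs\omega_0$ and of each $\bs\omega_m-\bs\omega_{m-1}$ are nonnegative. We drop them and use condition 1) of the theorem. This gives \eqref{eq:ext} and proves Theorem \ref{thm:ext}.

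\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

By Lemma \ref{lem:ach}, it suffices to show $\mathcal R\subseteq\mathcal R_G$. We first observe that every code obeys the analogues of \eqref{eq:A}--\eqref{eq:B} with a single redundancy.

\begin{lemma}\label{lem:code}
For any code let $\hat R_l=\frac1nH(C_l)$, $\rho_l=\frac1nI(C_l;C_{-\{l\}})$ and $\hat\rho=\max_l\rho_l$. Then
\begin{align*}
\hat R(S^c)+(|S|-1)\hat\rho&\geq\hat r(S)+\hat t(S),&&S\subseteq[L],\\
(|S|-1)\hat\rho&\geq\hat t(S),&&S\neq\emptyset.
\end{align*}
\end{lemma}
\begin{IEEEproof}
We have $\rho_l=\hat R_l+\hat r(\{l\})-\hat r(\emptyset)$. Hence \eqref{eq:hat} gives
\begin{equation}
\hat r(S)+\hat t(S)=\hat r(\emptyset)+\sum_{l\in S}(\rho_l-\hat R_l).
\label{eq:code}
\end{equation}
For each $l$, the bound $\hat r(\{l\})\leq\hat R(\{l\}^c)$ gives $\hat r(\emptyset)\leq\hat R([L])-\rho_l$. Thus $\hat r(\emptyset)\leq\hat R([L])-\hat\rho$, and the first claim follows from \eqref{eq:code}. For the second claim, pick $k\in S$ and insert $\hat r(S)\geq\hat r(\{k\})-\hat R(S\setminus\{k\})$ into \eqref{eq:code}. The result is $\hat t(S)\leq\sum_{l\in S\setminus\{k\}}\rho_l$.
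\end{IEEEproof}

Now fix an achievable rate vector $(R_1,\ldots,R_L)$ and a number $\eta\in(0,1)$. Replace $\bD_0$ by the componentwise minimum of $\bD_0,\ldots,\bD_L$, and then replace $\bD_l$ by $\bD_l+\eta$ for $l\in[L]$. The rate vector remains achievable, because $\hat\bd_\emptyset\leq\hat\bd_{\{l\}}$ for every code. We now have $\bD_0<\bD_l$.

\textbf{Step 1 (an optimization problem):} Minimize
\[
\tau+\eta\big[t([L])+(L-1)r(\emptyset)\big]
\]
over real numbers $\tau,\rho$ and admissible test channels, subject to \eqref{eq:B} and
\begin{equation}
R(S^c)+\tau+(|S|-1)\rho\geq r(S)+t(S),\qquad S\subseteq[L].
\label{eq:Atau}
\end{equation}
The problem is feasible: take $\bP_i=\bs I$, $\bv_i=\bz$, $\rho=0$, small $d_i$ and large $\tau$.

The feasible points with $\tau$ at most a given constant form a compact set. Indeed, \eqref{eq:B} implies $\rho\geq0$, and \eqref{eq:Atau} with $S=\emptyset$ gives $\rho+r(\emptyset)\leq R([L])+\tau$. This bounds $\rho$ from above, $\tau$ from below, and each $d_i$ away from zero. Then \eqref{eq:B} bounds each $|\bP_i|$ away from zero, and \eqref{eq:adm} bounds $d_i$ and $\bv_i$. The bracket in the objective is nonnegative, so a minimizer exists. Fix one.

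\textbf{Step 2 (multipliers):} Whenever $l$ is isolated in component $i$ at the minimizer, freeze row and column $l$ of $\bP_i$ and use $y_{i,l}=v_{i,l}^2\geq0$ as a variable in place of $v_{i,l}$. This variable enters only as an additive term of $d_{S,i}$ for $S\ni l$. The restricted problem is smooth and has the same minimizer.

There is a direction along which every constraint improves strictly to first order. To obtain it, increase every $y_{i,l}$ at speed one, decrease every $d_i$ at speed $L+1$, increase $\rho$ sufficiently fast, and increase $\tau$ faster still. This is the Mangasarian--Fromovitz condition, under which the Karush--Kuhn--Tucker (KKT) multipliers at a minimizer form a nonempty compact set \cite{Gauvin}. Let $\alpha_S$ and $\lambda_S$ be the multipliers of \eqref{eq:Atau} and \eqref{eq:B}, with $\lambda_S=0$ for $|S|\leq1$. Stationarity in $\tau$ and $\rho$ gives
\begin{equation}
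\sum_S\alpha_S=1,\qquad\sum_S(\alpha_S+\lambda_S)(|S|-1)=0.
\label{eq:kkt}
\end{equation}

\textbf{Step 3 (uncrossing):} We use the standard uncrossing argument \cite{Schrijver}. Choose KKT multipliers that maximize
\begin{equation}
\sum_S(\alpha_S+\lambda_S)(|S|-1)^2.
\label{eq:pot}
\end{equation}
Suppose $\alpha_S,\alpha_{S'}>0$ for two sets that are not nested. Then \eqref{eq:Atau} is tight for both. Its left side is modular and its right side is supermodular. So it is also tight for $S\cap S'$ and $S\cup S'$, and the function
\[
(r+t)(S\cup S')+(r+t)(S\cap S')-(r+t)(S)-(r+t)(S')
\]
vanishes at the minimizer. This function is nonnegative for all test channels. Its derivatives at the minimizer are therefore nonnegative in the variables $y_{i,l}$ and zero in the others.

Move a small equal amount of weight from $S$ and $S'$ to $S\cap S'$ and $S\cup S'$. This adds a positive multiple of the above function to the Lagrangian. The KKT conditions are thus preserved, after increasing the multipliers of $y_{i,l}\geq0$ if necessary. But \eqref{eq:pot} increases strictly, a contradiction. Hence the support of $\alpha$ is a chain.

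The same argument, with \eqref{eq:B} and $t$, applies to two sets in the support of $\lambda$ that intersect and are not nested. If their intersection is a singleton, the weight moved to it is discarded, since both sides of \eqref{eq:B} and its term in \eqref{eq:pot} are then zero. Hence the support of $\lambda$ is laminar.

\textbf{Step 4 (comparison with a code):} Relabel the descriptions so that the support of $\alpha$ consists of sets $[k]$. Form $\Phi$ from the weights $\alpha_{[k]}$ and $\lambda_S$, with $\eta(L-1)$ added to the weight $\alpha_\emptyset$ and $\eta$ added to the weight $\lambda_{[L]}$. By \eqref{eq:kkt}, these weights satisfy \eqref{eq:balance}. Let $\bL_l$ and $\bs\Omega$ be twice the multipliers of \eqref{eq:adm}.

The KKT conditions give conditions 1) and 3) of Theorem \ref{thm:ext}. They also give condition 2), except for the derivatives in $v_{i,l}$ and in row $l$ of $\bP_i$ when $l$ is isolated. These derivatives vanish as well: the variables are zero at the minimizer, and $\mathcal L$ is unchanged when they all change sign. So Theorem \ref{thm:ext} applies.

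By complementary slackness and \eqref{eq:kkt}, with $\alpha_S$ still denoting the original multipliers,
\[
\Phi(r,t)=\sum_S\alpha_SR(S^c)+\tau+\eta\big[t([L])+(L-1)r(\emptyset)\big]\geq\sum_S\alpha_SR(S^c)+\tau.
\]
For any code, $\hat t([L])+(L-1)\hat r(\emptyset)=\sum_l\hat r(\{l\})\leq(L-1)\hat R([L])$. Lemma \ref{lem:code} and \eqref{eq:kkt} therefore give
\[
\Phi(\hat r,\hat t)\leq\sum_S\alpha_S\hat R(S^c)+\eta(L-1)\hat R([L]).
\]
Insert both bounds into \eqref{eq:ext}, for codes with $\hat R_l\leq R_l+\epsilon$ that satisfy \eqref{eq:dist}. The multipliers do not depend on $\epsilon$, so letting $\epsilon\to0$ yields
\[
\tau\leq\eta(L-1)R([L]).
\]

Finally, return to the original labels and let $\eta\to0$. By the bounds in Step 1, the minimizers stay in a compact set. A limit point has $\tau\leq0$, satisfies \eqref{eq:B} and \eqref{eq:Atau}, and is admissible for the original distortion constraints. Hence the rate vector lies in $\mathcal R_G$, which proves Theorem \ref{thm:main}.

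\section{Conclusion}

We have determined the rate region of Gaussian multiple descriptions under mean-squared error when at most one description is lost, for any number of descriptions and arbitrary rates and distortions. Gaussian codebooks with one common layer and binning achieve the entire region.

Two cases are not covered. The first is that of covariance constraints which cannot be diagonalized together with the source covariance; our auxiliary noises are chosen one component at a time. The second is that of two or more lost descriptions, for which we have no counterpart of the single redundancy parameter in Lemma \ref{lem:code}.

\appendices

\section{Proof of Lemma \ref{lem:ach}}\label{app:ach}

The scheme combines a common layer and joint quantization \cite{ZB}, \cite{VKG} with binning \cite{PPR1}. We analyze it with a likelihood encoder \cite{SCP}.

\textbf{Random variables and rates:} Let \eqref{eq:adm}, \eqref{eq:A} and \eqref{eq:B} hold, and put $A=\{l:R_l>\rho\}$. Only the descriptions in $A$ receive a private variable. Independently for each $i$, write
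\[
x_i=w_i+\sum_{l\in A}v_{i,l}u_{i,l}+z_i,
\]
where $w_i\sim\mathcal N(0,\sigma_i^2-d_{A,i})$, $(u_{i,l})_{l\in A}\sim\mathcal N(\bz,\bP_{i,A}^{-1})$ and $z_i\sim\mathcal N(0,d_i)$ are independent. Let $\bw=(w_i)_i$ and $\bu_l=(u_{i,l})_i$.

Let $B\subseteq A$ and $S=A\setminus B$. Given $\bu_B$, the vector $(u_{i,l})_{l\in S}$ has covariance $\bP_{i,S}^{-1}$. Hence
\[
\Cov[\bx|\bw,\bu_B]=\mathrm{diag}(\bd_S),\qquad I(\bx;\bw,\bu_B)=r(S),
\]
and $h(\bu_S|\bu_B)=t(S)+\frac{N|S|}2\log(2\pi e)$. Put $c(B)=\sum_{l\in B}h(\bu_l)-h(\bu_B)$, and define
\[
\bar R_l=R_l-\rho+I(\bu_l;\bu_{A\setminus\{l\}})\quad(l\in A),\qquad
\bar R_0=R(A^c)+(|A|-1)\rho-t(A).
\]
The formula for $h(\bu_S|\bu_B)$ gives $\bar R(B)-c(B)=R(B)-|B|\rho+t(A)-t(S)$. Therefore
\begin{equation}
M(S):=\bar R_0+\bar R(B)-c(B)=R(S^c)+(|S|-1)\rho-t(S)\geq r(S),
\label{eq:M}
\end{equation}
where the inequality is \eqref{eq:A}. In particular, $\bar R_0\geq r(A)\geq0$.

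\textbf{Codebooks:} Fix $\gamma>0$. Draw $\lceil e^{n(\bar R_0+2\gamma)}\rceil$ i.i.d. sequences $\bw^n(j_0)$. For each $j_0$ and each $l\in A$, draw $\lceil e^{n(\bar R_l+2\gamma)}\rceil$ i.i.d. sequences $\bu_l^n(j_0,j_l)$. All codewords are independent and have the above marginal laws. Description $l$ is a bin index of rate $R_l+(2L+5)\gamma$. It is assigned uniformly and independently to each pair $(j_0,j_l)$ if $l\in A$, and to each $j_0$ otherwise.

\textbf{Encoding:} Let $\ell_B$ be the density of the joint law of $(\bx^n,\bw^n,(\bu_l^n)_{l\in B})$ with respect to the product of its marginals. Let $\ell_B'$ be the corresponding density for $(\bu_l^n)_{l\in B}$ alone. Call a tuple $(\bx^n,\bw^n,\bu_A^n)$ typical if, for all $B\subseteq A$ and $S=A\setminus B$,
\[
\Big|\tfrac1n\log\ell_B-r(S)-c(B)\Big|\leq\gamma,\qquad\Big|\tfrac1n\log\ell_B'-c(B)\Big|\leq\gamma,
\]
and the empirical second-moment matrices of $\bx$ and of $\bx-\mathbb E[\bx|\bw,\bu_B]$ are within $\gamma$ of their means. Under the joint law, a tuple is typical with probability tending to one.

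For an index tuple $j=(j_0,(j_l)_{l\in A})$, let $F_j$ be the value of $\ell_A$ at the source and the corresponding codewords if they are typical, and zero otherwise. Let $\bar F$ be the average of the $F_j$. The encoder selects $j$ with probability proportional to $F_j$, or uniformly if $\bar F=0$.

The mean of $\bar F$ given $\bx^n$ is the conditional probability of typicality, which tends to one in $L^1$. Terms with different $j_0$ are independent given $\bx^n$. Suppose that $j$ and $j'$ have the same $j_0$ and that their other indices agree exactly on $B$. Integrating out the unshared codewords of $j'$ gives
\[
\mathbb E[F_jF_{j'}|\bx^n]\leq\mathbb E[F_j\ell_B|\bx^n]\leq e^{n(r(S)+c(B)+\gamma)}.
\]
Such pairs form a fraction at most $e^{-n(\bar R_0+\bar R(B)+2\gamma)}$ of all pairs. By \eqref{eq:M}, the conditional variance of $\bar F$ is at most $2^Le^{-n\gamma}$. Hence $\mathbb E|\bar F-1|\to0$.

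Consider the ideal law under which $j$ is uniform, the source and the codewords indexed by $j$ have their joint law, and all other codewords are independent. Relative to the law under which the source, the codebooks and a uniform $j$ are independent, the ideal law has density $\ell_A$. The actual law has density $F_j/\bar F$, read as one if $\bar F=0$. The $L^1$ distances of these two densities from $F_j$ are the probability of atypicality and $\mathbb E|\bar F-1|$, respectively. Both tend to zero, so we may compute error probabilities under the ideal law.

\textbf{Decoding:} Suppose description $l$ is lost, and put $S=A\cap\{l\}$ and $B=A\setminus\{l\}$. The receiver looks for the unique $(j_0,(j_k)_{k\in B})$ that matches its bin indices and has $\ell_B'\geq e^{n(c(B)-\gamma)}$. If the selected tuple is typical, the correct indices pass this test.

By Markov's inequality, the expected number of candidates with a wrong $j_0$ that pass the threshold is $O(e^{n(M(S)+(2L+4)\gamma)})$. Each must also match all $L-1$ bin indices. By \eqref{eq:M}, $M(S)=R(\{l\}^c)$ if $l\in A$, and $M(S)=R([L])-\rho\leq R(\{l\}^c)$ otherwise. So the probability of this error tends to zero.

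Next consider candidates that have the right $j_0$ and are wrong exactly on a nonempty set $T\subseteq B$. Given the selected tuple, the mean of $\ell_B'$ for such a candidate is the value of $\ell_{B\setminus T}'$ at the selected tuple. If that tuple is typical, the expected number of these candidates that pass the threshold is $O(e^{n(M(S)-M(S\cup T)+(2L+4)\gamma)})$. Each must match the bin indices in $T$. By \eqref{eq:M} and \eqref{eq:B},
\[
M(S)-M(S\cup T)=R(T)-|T|\rho+t(S\cup T)\leq R(T).
\]
So the probability of this error also tends to zero. The central receiver obtains all indices by running two of these decoders.

Each receiver outputs the linear estimate of the source from its decoded codewords. It replaces the estimate by zero if its squared norm exceeds a sufficiently large constant times $n$. Fix codebooks, bins and encoder randomness for which the probability of atypicality or decoding error tends to zero. By the Cauchy--Schwarz inequality, that event contributes $o(1)$ to the error covariances. Letting $\gamma\to0$ proves the lemma.

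\section{Proof of Lemma \ref{lem:entropy}}\label{app:entropy}

Fix $S$ and write $\bd=\bd_S$, $\hat\bd=\hat\bd_S$, $C=C_{-S}$ and $\bs e^n=\bx^n-\mathbb E[\bx^n|C]$. For $\bp=1/(\bd+\bt)$, let $n\varphi(\bp)$ be the relative entropy, conditioned on $C$, of $\bs e^n$ plus Gaussian noise of variance $\bt$ from the i.i.d. law $\mathcal N(\bz,\mathrm{diag}(\bd+\bt))$. Components with $p_i=0$ are deleted. This quantity is finite because $C$ has finite range. Expanding it gives
\begin{equation}
\varphi(\bp)=\Psi_S(\bt)+\tfrac12\langle\bp,\hat\bd-\bd\rangle.
\label{eq:phi}
\end{equation}
Clearly $\varphi(\bz)=0$. By \eqref{eq:phi}, it suffices to show that $\varphi$ is nondecreasing and directionally convex.

Take nonnegative vectors $\bp_0,\ldots,\bp_3$ with sum $1/\bd$. Define a reference law under which $C,\bs g_0^n,\ldots,\bs g_3^n$ are independent and $\bs g_k^n$ is i.i.d. $\mathcal N(\bz,\mathrm{diag}(\bd^2\bp_k))$. The sum $\bs g^n=\sum_k\bs g_k^n$ then has variance $\bd$. Define a second law by giving $(C,\bs g^n)$ the distribution of $(C,\bs e^n)$, while keeping the conditional law of the four summands given $(C,\bs g^n)$. The density of the second law with respect to the first depends only on $(C,\bs g^n)$.

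Let $K\subseteq\{0,1,2\}$, $\bp_K=\sum_{k\in K}\bp_k$ and $\bs g_K^n=\sum_{k\in K}\bs g_k^n$. By independence under the reference law, the density for the marginal of $(C,(\bs g_k^n)_{k\in K})$ depends only on $(C,\bs g_K^n)$. Under both laws, in the components where $\bp_K$ is positive, $\bs g_K^n/(\bd\,\bp_K)$ equals $\bs g^n$ plus independent Gaussian noise of variance $1/\bp_K-\bd$. The relative entropy between the two laws of $(C,(\bs g_k^n)_{k\in K})$ is therefore $n\varphi(\bp_K)$.

The data processing inequality now shows that $\varphi$ is nondecreasing. Since the reference law is a product, the chain rule gives
\[
\varphi(\bp_0+\bp_1+\bp_2)-\varphi(\bp_0+\bp_1)-\varphi(\bp_0+\bp_2)+\varphi(\bp_0)=\frac1nI(\bs g_1^n;\bs g_2^n|\bs g_0^n,C)\geq0,
\]
with the mutual information taken under the second law. This is \eqref{eq:dc1}.

Taking $\bp_1=\bp_2$ gives midpoint convexity along increasing segments, and hence \eqref{eq:dc2} for dyadic $s$. For general $s$, approach $s$ from above by dyadic numbers and use that $\varphi$ is nondecreasing.

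\section{Proof of Lemma \ref{lem:dec}}\label{app:dec}

We first show how a difference of two terms can be moved to smaller noises.

\begin{lemma}\label{lem:slide}
Let $\Psi(\bt)=\psi(1/(\bd+\bt))$ with $\psi$ directionally convex. Let $\mu\geq0$, $0\leq f\leq f'$ and $f'+\mu>0$, and let $\ba'\leq\ba\leq\bb$ be noise vectors. Then the equation
\[
\frac{f'+\mu}{\bd+\bb'}=\frac{f+\mu}{\bd+\bb}+\frac{f'}{\bd+\ba'}-\frac f{\bd+\ba}
\]
defines a noise vector $\bb'$ with $\ba'\leq\bb'\leq\bb$, and
\[
f\Psi(\ba)-(f+\mu)\Psi(\bb)\leq f'\Psi(\ba')-(f'+\mu)\Psi(\bb').
\]
\end{lemma}
\begin{IEEEproof}
Let $\bq\leq\bp\leq\bp'$ be the reciprocals of $\bd+\bb$, $\bd+\ba$ and $\bd+\ba'$. Put $s=f/(f+\mu)$, with $s=0$ if $f+\mu=0$, and put $\bq''=\bq+s(\bp'-\bp)$. Then $\bq\leq\bq''\leq\bq+\bp'-\bp\leq\bp'$. By \eqref{eq:dc2} and then \eqref{eq:dc1},
\[
(f+\mu)\big[\psi(\bq'')-\psi(\bq)\big]\leq f\big[\psi(\bq+\bp'-\bp)-\psi(\bq)\big]\leq f\big[\psi(\bp')-\psi(\bp)\big].
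\]
The vector $\bq'=1/(\bd+\bb')$ is given by $(f'+\mu)\bq'=(f+\mu)\bq''+(f'-f)\bp'$. So $\bq\leq\bq'\leq\bp'$, and \eqref{eq:dc2} gives
\[
(f'+\mu)\psi(\bq')\leq(f+\mu)\psi(\bq'')+(f'-f)\psi(\bp').
\]
Adding the two inequalities proves the claim.
\end{IEEEproof}

The objects in Lemma \ref{lem:dec} are constructed by deleting the indices $m=L,\ldots,1$ in turn. The construction does not depend on the regular family.

\textbf{State:} At the start of stage $m$ we have a laminar family $\mathcal F$ of nonempty subsets of $[m]$ that contains $[m]$ and all singletons. We view it as a tree with root $[m]$. Each $T\in\mathcal F$ has a weight $\mu_T\geq0$, and the root has positive weight. Each $T$ also has a \emph{record} $(f_T,\ba_T,\bb_T)$, whose value is
\[
V_T=f_T\Psi_T(\ba_T)-(f_T+\mu_T)\Psi_T(\bb_T).
\]
Let $V=\sum_{T\in\mathcal F}V_T$. We maintain the following properties.
\begin{enumerate}
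\item[(i)] $f_T$ lies between zero and the total weight of the strict ancestors of $T$. In particular, the root has $f_T=0$, and its $\ba_T$ plays no role.
\item[(ii)] If $T$ has parent $T^+$, then $\bb_{T^+}\leq\ba_T\leq\bb_T$.
\item[(iii)] $\bb_{[m]}\geq\bt^{(m)}$.
\end{enumerate}
Initially, $\mathcal F$ consists of the support of $\lambda$, with weights $\lambda_T$, and the singletons, with weight zero. All records are $(0,\bs\infty,\bs\infty)$, so $V=0$.

To \emph{move} a record $(f,\ba,\bb)$ to $(f',\ba')$ means to replace it by the record $(f',\ba',\bb')$ of Lemma \ref{lem:slide}. A move does not decrease $V$. It does not increase $\bb$, so (ii) remains true for the children.

\textbf{Stage $m$, first step:} Increase the weight of the root from $\mu$ to $\mu+\alpha_m$. Replace its vector $\bb$ by the vector $\bb'$ that Lemma \ref{lem:slide} gives for $f=0$, $\ba=\bb$, $f'=\alpha_m$ and $\ba'=\bt^{(m)}$. Keep the first entry of its record at zero. Properties (i)--(iii) are preserved, and $V$ changes by at least $-\alpha_m\Psi_{[m]}(\bt^{(m)})$.

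\textbf{Stage $m$, second step:} Let $\{m\}=S_0\subsetneq\cdots\subsetneq S_\nu=[m]$ be the members of $\mathcal F$ that contain $m$. Omitting the subscript $m$, define
\[
T_j=S_j\setminus\{m\},\qquad f_j=\sum_{j'=j}^\nu\mu_{S_{j'}},\qquad f_{\nu+1}=0,\qquad\bt_\nu=\bb_{[m]}.
\]
For $j=\nu-1,\ldots,0$, move the record of $S_j$ to $(f_{j+1},\bt_{j+1})$, and call its new last entry $\bt_j$. Properties (i) and (ii) allow these moves. We obtain $f_0\geq\cdots\geq f_\nu>0$ and $\bt_0\geq\cdots\geq\bt_\nu\geq\bt^{(m)}$. The values on the chain are now
\[
V_{S_j}=f_{j+1}\Psi_{S_j}(\bt_{j+1})-f_j\Psi_{S_j}(\bt_j),\qquad0\leq j\leq\nu,
\]
where a term with coefficient $f_{\nu+1}$ is zero.

\textbf{Stage $m$, third step:} Delete $S_0$. For $j\geq1$, replace $S_j$ by $T_j$, keeping its weight and record. Collecting the terms with the same $\bt_j$ shows that $V$ changes by exactly
\[
\sum_{j=1}^\nu f_j\Delta_{mj}\Psi_S(\bt_j)+f_0\Psi_{\{m\}}(\bt_0)-f_1\Psi_\emptyset(\bt_1).
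\]
For $m=1$ we have $\nu=0$, and only the middle term is present.

For $j\geq2$, the set $T_j$ was not already in $\mathcal F$, because $T_j$ and $S_{j-1}$ intersect and are not nested. The set $T_1$ may already have been in $\mathcal F$, as a child of $S_1$. In that case, move its old record to $(f_1,\bt_1)$, which (i) and (ii) allow, and call the new last entry $\bb'$. The values of the two records of $T_1$ then add up to
\[
f_2\Psi_{T_1}(\bt_2)-(f_2+\mu_{S_1}+\mu_{T_1})\Psi_{T_1}(\bb').
\]
Replace them by the single record $(f_2,\bt_2,\bb')$ with weight $\mu_{S_1}+\mu_{T_1}$.

The total weight strictly above each surviving record is unchanged, so (i) holds. Each $T_j$ with $j\geq1$ inherits the remaining children of $S_j$. In the case of a merge, $\bb'$ lies between $\bt_1$ and the old vector $\bb_{T_1}$. Hence (ii) holds. The last entry of the new root is at least $\bt_\nu\geq\bt^{(m)}\geq\bt^{(m-1)}$, so (iii) holds for the next stage.

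\textbf{Verification:} After stage $1$ the family is empty, so $V=0$ again. Adding the changes of $V$ over all stages gives \eqref{eq:dec2}.

For \eqref{eq:dec1}, summation by parts at stage $m$ gives
\[
\sum_{j=1}^\nu f_j\Delta_{mj}u=\sum_{j=0}^\nu\mu_{S_j}\big[u(S_j)-u(T_j)\big],
\]
since $u(S_0)=u(T_0)=0$. After the first step of stage $m$, the weight of $T$ is the sum of all $\lambda_S$ with $S\cap[m]=T$, plus $\sum_{k\geq m}\alpha_k$ if $T=[m]$. The right side therefore equals
\[
\sum_S\lambda_S\big[u(S\cap[m])-u(S\cap[m-1])\big]+\sum_{k=m}^L\alpha_k\big[u([m])-u([m-1])\big].
\]
The sum over $m$ telescopes to the right side of \eqref{eq:dec1}.

\end{document}
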